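# Risk Control from Nested Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper confidence bound calibration tunes a prediction set on holdout data so that, with high probability, its expected loss is below a chosen level. The proofs of this guarantee known to us locate a critical threshold of the unknown risk curve and trace every failure to the confidence bound there. We give a three-sentence proof that needs no such threshold. The events on which the procedure certifies the various unsafe thresholds are nested, so their union obeys the same probability bound as each one. The argument proves the main theorem of Bates, Angelopoulos, Lei, Malik and Jordan for every closed parameter set. It does not use monotonicity of the risk, and it uses continuity once, from one side.

## 1 Introduction

A predictive model can report its uncertainty by returning a set of candidate responses. Someone must then decide how large that set should be. A diagnostic classifier, for instance, might list every condition whose score passes a cutoff. A short list can omit a dangerous condition, while a long list tells the physician little.

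Bates, Angelopoulos, Lei, Malik and Jordan [1] choose the cutoff from holdout data. Writing $R(\mathcal T)$ for the expected loss, or *risk*, of a set-valued predictor $\mathcal T$, they aim for the following property.

**Definition 1 (Risk-controlling prediction sets [1]).** Fix $\alpha>0$ and $\delta\in(0,1)$. A data-dependent set-valued predictor $\mathcal T$ is an *$(\alpha,\delta)$-risk-controlling prediction set* (RCPS) if $P(R(\mathcal T)\le\alpha)\ge1-\delta$.

Their main theorem produces an RCPS from confidence bounds that are valid only one cutoff at a time, even though the procedure may inspect infinitely many cutoffs. This note gives a simpler explanation of why the search costs nothing.

### Related work

The proof in [1, Theorem A.1] works at the smallest threshold with risk at most $\alpha$, and argues that the risk there is exactly $\alpha$. This suits a monotone risk that crosses the level continuously on an interval.

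On a finite grid, the procedure is an instance of fixed-sequence testing [2], which Learn then Test [3, Section 2.3.1] applies to risk control. That proof works at the first true null hypothesis and needs no monotonicity. It is the closest predecessor of ours. Rosenbaum [4] allows infinite ordered families, assuming that there is a first true hypothesis whenever there is a true one.

Recent treatments keep a critical threshold. Fotias [5, Appendix D.2] uses a crossing point in the continuous case and the last invalid threshold on a grid. Hultberg, Zachariah and Ribeiro [6] obtain anytime-valid guarantees for right-continuous monotone losses by working at an oracle threshold, with additional care when the risk jumps there.

Our tools are standard. Right-continuity is used to pass to an infimum in conformal risk control [7]. Continuity of probability along increasing events underlies the textbook proof that $P(F(Z)\le\delta)\le\delta$ when $F$ is the distribution function of $Z$.

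### Our contribution

We remove the critical threshold from the proof. With it go the tasks of showing that it exists, evaluating the risk at it, and comparing it with the selected threshold. One argument then covers intervals, grids and all other closed sets.

The earlier proofs are already only a few lines long, so the saving is in ingredients and cases more than in length. On a finite grid, our argument reduces to the classical one and we claim no improvement.

## 2 Upper Confidence Bound Calibration

This section recalls the procedure of [1] and states its guarantee.

### 2.1 Setting and notation

The calibration data $(X_i,Y_i)_{i=1,\dots,n}$ are i.i.d. copies of $(X,Y)$. We are given set-valued predictors $\mathcal T_\lambda$, indexed by a closed set $\Lambda\subset\mathbb R\cup\{\pm\infty\}$, and a nonnegative loss $L$. These satisfy

$$
\lambda_1<\lambda_2\implies\mathcal T_{\lambda_1}(x)\subset\mathcal T_{\lambda_2}(x),
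\qquad
\mathcal S\subset\mathcal S'\implies L(y,\mathcal S)\ge L(y,\mathcal S'). \tag{1}
$$

Put $R(\lambda)=R(\mathcal T_\lambda)=\mathbb E[L(Y,\mathcal T_\lambda(X))]$. As in [1], some $\lambda_{\max}\in\Lambda$ has $R(\lambda_{\max})=0$. We call $\lambda$ *unsafe* if $R(\lambda)>\alpha$.

### 2.2 The procedure

The input is a family of random variables $\widehat R^+(\lambda)$, computed from the calibration data, such that

$$
P\big(R(\lambda)\le\widehat R^+(\lambda)\big)\ge1-\delta\qquad\text{for each }\lambda\in\Lambda. \tag{2}
$$

Upper confidence bound (UCB) calibration forms the set of *certified* thresholds and returns its infimum:

$$
\widehat\Lambda=\big\{\lambda\in\Lambda:\widehat R^+(\lambda')<\alpha\text{ for all }\lambda'\in\Lambda\text{ with }\lambda'\ge\lambda\big\},
\qquad
\hat\lambda=\inf\widehat\Lambda. \tag{3}
$$

If $\widehat\Lambda$ is empty, a case left implicit in [1], the procedure returns a default with risk at most $\alpha$. One may take $\lambda_{\max}$, or any larger element of $\Lambda$.

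**Theorem 1 (Validity of UCB calibration [1, Theorem 1]).** *In the setting above, suppose that (2) holds and that $R$ is continuous on $\Lambda$. Then*

$$
P\big(R(\mathcal T_{\hat\lambda})\le\alpha\big)\ge1-\delta,
$$

*so $\mathcal T_{\hat\lambda}$ is an $(\alpha,\delta)$-RCPS.*

The proof is in Appendix A. In symbols, it reads

$$
P\big(R(\hat\lambda)>\alpha\big)
\;\le\;P\Big(\bigcup_{\lambda\text{ unsafe}}\{\lambda\in\widehat\Lambda\}\Big)
\;=\;\sup_{\lambda\text{ unsafe}}P\big(\lambda\in\widehat\Lambda\big)
\;\le\;\delta, \tag{4}
$$

where an empty supremum is zero. The first step is right-continuity of $R$, the second holds because the events are nested, and the third is (2).

**Remark 1.** The nesting comes from the words "for all $\lambda'\ge\lambda$" in (3), and condition (1) is never used. Monotonicity makes it sensible to search from large $\lambda$ to small, but validity does not depend on it.

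**Remark 2.** The last two steps of (4) hold for an arbitrary function $R$. Thus any rule that returns a member of $\widehat\Lambda$, or the default, yields an RCPS. This is one way to dispense with continuity, as anticipated in [1, Remark 3].

## 3 Examples

Three small examples show what a critical threshold costs and why one use of continuity remains. Throughout, $X$ is uniform on $(0,1)$, $Y=1$, $L(y,\mathcal S)=\mathbf 1\{y\notin\mathcal S\}$ and $\alpha=1/2$.

### 3.1 A parameter set with a gap

Take $\Lambda=\{0,2\}$, $\mathcal T_\lambda(x)=[0,\lambda]$ and $\widehat R^+=R$. Then $R(0)=1$ and $R(2)=0$, and all hypotheses of Theorem 1 hold.

The proof in [1] sets $\lambda^*=\inf\{\lambda:R(\lambda)\le\alpha\}$ and bounds the failure probability by $P(\widehat R^+(\lambda^*)<\alpha)$. Here $R(\lambda^*)=0\ne\alpha$, and that bound equals one. So the theorem is true, but its original proof needs a supplement when $\Lambda$ has gaps.

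One can repair it in the manner of [4] by moving to $\max\{\lambda:R(\lambda)\ge\alpha\}$. This requires setting aside the case where the set is empty, and using compactness and continuity to attain the maximum. Continuity is then needed a second time to pass from $\widehat\Lambda$ to its infimum. The chain (4) keeps only this last use, and relies on continuity of probability for the rest.

### 3.2 A risk with no critical threshold

Keep $\mathcal T_\lambda(x)=[0,\lambda]$ and take $\Lambda=[0,2]$, so that $R(\lambda)=\mathbf 1\{\lambda<1\}$ is right-continuous. Set

$$
\widehat R^+(\lambda)=\mathbf 1\{\lambda<1\text{ and }X_1\ge\delta\lambda\}.
$$

This bound fails with probability $\delta\lambda$ when $\lambda<1$, and never fails when $\lambda\ge1$. Hence (2) holds. We have $\hat\lambda=\min\{X_1/\delta,1\}$, and therefore $P(R(\hat\lambda)>\alpha)=\delta$.

Calibration thus fails strictly more often than the confidence bound fails at any fixed $\lambda$, so its failures cannot all be traced to one threshold. The chain (4) still applies, with equality at every step.

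### 3.3 A risk that is not right-continuous

Finally, take $\Lambda=[0,2]$, $\mathcal T_\lambda(x)=[0,\lambda)$ and $\widehat R^+=R$. Now $R(\lambda)=\mathbf 1\{\lambda\le1\}$ and $\widehat\Lambda=(1,2]$. Every certified threshold has risk zero, yet $R(\hat\lambda)=R(1)=1$. The right-continuity assumption therefore cannot be dropped for the rule (3).

## 4 Discussion

UCB calibration pays no multiplicity penalty because certifying a threshold entails certifying every larger one. The shape of the risk curve matters only when the certified set is replaced by its infimum. Since the data enter only through (2), the proof serves for all the finite-sample bounds in [1], including those for ranking and metric learning. For bounds that are only asymptotically valid, a fixed threshold remains convenient, because the supremum in (4) need not commute with a limit in $n$.

## A Proofs

**Theorem A.1 (Abstract form, without monotonicity).** *Let $\Lambda\subset\mathbb R\cup\{\pm\infty\}$ be closed, let $R$ be a right-continuous function on $\Lambda$, and let the random variables $\widehat R^+(\lambda)$ satisfy (2). Define $\hat\lambda$ by (3), with a default of risk at most $\alpha$ when $\widehat\Lambda=\emptyset$. Then $R(\hat\lambda)\le\alpha$ with probability at least $1-\delta$.*

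*Proof of Theorem A.1.* If $\lambda$ is unsafe, then $\lambda\in\widehat\Lambda$ forces $\widehat R^+(\lambda)<\alpha<R(\lambda)$, so $P(\lambda\in\widehat\Lambda)\le\delta$ by (2). By (3), the events $\{\lambda\in\widehat\Lambda\}$ increase with $\lambda$, so their union over all unsafe $\lambda$ also has probability at most $\delta$. Outside this union $R\le\alpha$ on $\widehat\Lambda$, and hence $R(\hat\lambda)\le\alpha$ by right-continuity, since $\hat\lambda$ is either the limit of a nonincreasing sequence in $\widehat\Lambda$ or the default. $\square$

*Proof of Theorem 1.* A continuous risk is right-continuous, so Theorem A.1 applies. $\square$

**Remark 3 (Uncountable unions and measurability).** The second sentence of the proof uses only countable additivity. If unsafe points exist, choose unsafe $\lambda_1\le\lambda_2\le\cdots$ converging to their supremum, taking the sequence constant if the supremum is attained. Every unsafe point is at most some $\lambda_k$, so the union equals $\bigcup_k\{\lambda_k\in\widehat\Lambda\}$, whose probability is $\lim_kP(\lambda_k\in\widehat\Lambda)\le\delta$.

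No joint measurability of $\widehat R^+$ is needed either. If the sets $\{\lambda_k\in\widehat\Lambda\}$ are not measurable, replace them by the supersets $\bigcap_{j\ge k}\{\widehat R^+(\lambda_j)<\alpha\}$. These are measurable, increase with $k$, and have probability at most $\delta$, and the conclusion holds outside their union.
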